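# Optimal rates and a statistical-query barrier for robust additive regression with normal scale-mixture errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine, up to logarithmic factors, how many observations are needed to estimate an additive regression function under each scale mixture of centred normal error laws. The number $p$ of covariates is fixed, the design density is bounded above and below, and the components have a common known Hölder–Zygmund smoothness $t$. The answer is governed by the variance curve of Welsh's redescending loss. A global M-estimator attains it without knowing the error law. A polynomial-time algorithm attains a second explicit sample size, which we prove necessary for statistical-query algorithms with polynomially many queries. The two sample sizes agree for every error law if $p=1$ or $t\le1$. In all other cases they can differ polynomially, already for contaminated normal errors with a vanishing proportion of very accurate observations. For these errors the minimax threshold is univariate, whereas the computational threshold has dimension $\min\{p,(t+2)/3\}$.

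**Keywords** Additive regression · Contamination · M-estimation · Minimax rates · Redescending loss · Statistical queries

**Mathematics Subject Classification** 62G08 · 62G35 · 62C20

## 1 Introduction

Additive models allow a function of many variables to be estimated at a univariate rate (Stone 1985). To protect such fits against vertical outliers, Amato et al. (2022) combine wavelet expansions with a redescending loss. They compute a convex fit, refine it by local descent, and take the tuning constant of the loss from parametric theory. Their proposal raises three questions. What accuracy does a given contaminated error law allow? How should the loss be tuned to reach it? Can that accuracy be reached without a global search?

We study these questions in the model

$$Y_i=f(X_i)+\varepsilon_i,\qquad f(x)=\sum_{j=1}^p f_j(x^j),\qquad i=1,\dots,n,\tag{1}$$

where $p$ is fixed and the components have smoothness $t$. The errors have the form $\varepsilon=SZ$, with $Z$ standard normal and $S\ge0$ an independent scale of arbitrary law. This covers the contaminated normal, Student, Cauchy, Laplace and symmetric stable laws. No moments are required, and the law may depend on $n$.

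Put $\rho=(1+S^2/h^2)^{-1/2}$ and

$$A(h)=\mathbb E\rho,\quad B(h)=\mathbb E\rho^3,\quad V(h)=\frac{h^2A(h)}{B(h)^2},\quad J(u)=\frac{u^2}{\inf_{h\ge u}V(h)}.\tag{2}$$

Here $V(h)$ bounds the asymptotic variance of the Welsh location estimator with tuning constant $h$. The function $J(u)$ measures the information in one observation about a shift of size $u$, when finer details are unresolved. For $0<\delta\le1$ define $N_d(u)=u^{-d/t}/J(u)$ and

$$n_{\rm stat}(\delta)=\min_{u\le\delta}N_1(u),\qquad n_{\rm comp}(\delta)=\max_{\delta\le u\le1}\min\Big\{N_1(u),\ \min_{v\le u}N_p(v)\Big\}.\tag{3}$$

Up to logarithmic factors, and with lower bounds taken under the uniform design, we prove the following for every such error law.

- Accuracy of order $\delta$ is attainable with $n_{\rm stat}(\delta)$ observations and not with fewer (Theorems 1 and 2).
- It is attainable in polynomial time with $n_{\rm comp}(\delta)$ observations. Polynomially many statistical queries at a smaller sample size do not suffice (Theorems 3 and 4).

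Neither estimator uses the error law. Formula (3) says that a global search needs only one favourable scale below $\delta$. A statistical-query algorithm must pass every scale above $\delta$. It can do so by an additive update, at cost $N_1$, or by searching separately in small $p$-dimensional cubes, at cost $N_p$.

For a fixed law with finite Fisher information, both formulas give Stone's rate. Under heavy contamination they separate. Suppose that $t>1$, that a proportion $\alpha=n^{-a}$ of the responses is exact, and that the others have standard normal errors. Up to logarithms, the minimax rate jumps from $n^{-t/(2t+1)}$ to $(n\alpha)^{-t}$ when $a$ falls below $t/(t+1)$. For statistical-query algorithms the jump occurs at $t/(t+p_*)$, where $p_*=\min\{p,(t+2)/3\}$. For very smooth components, the curse of dimensionality thus returns in full as a computational obstacle.

The closest earlier work is parametric. Liang and Yuan (2020) and Compton and Valiant (2024) estimate a location from observations with unknown unequal variances. Compton and Valiant (2025) adapt to mixtures of symmetric log-concave laws, and Gupta et al. (2022) express finite-sample accuracy through a smoothed Fisher information. For linear regression in dimension $d$, Compton and Schramm (2026) obtain polynomial-time recovery from about $d^{3/4}n^{1/4}$ exact responses among Gaussian ones, below what convex M-estimators need. The exponent $4/3$ in Corollary 3 is theirs. Independent outliers of arbitrary shape are studied by d'Orsi et al. (2021) and Diakonikolas et al. (2025).

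In nonparametric regression, Du et al. (2018) give rates under Huber contamination, and Jirak et al. (2014) adapt to irregular one-sided errors. The exponent $t/(t+1)$ occurs in the detection of curves among uniform points (Arias-Castro et al. 2006). We know of no earlier law-by-law characterization such as (3), nor of an earlier computational lower bound for model (1).

We use several existing ideas: tuning a redescending loss by its estimated variance (Yao et al. 2012; Wang et al. 2013), graduated nonconvexity (Blake and Zisserman 1987), robust backfitting (Boente et al. 2017), local nondeterminism (Berman 1973), and the truncated second moment method.

Section 2 introduces the estimation steps. Section 3 establishes the minimax result and Sect. 4 its computational counterpart. Section 5 treats examples and Sect. 6 concludes.

## 2 Robust M-type estimation with a data-driven tuning constant

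**Assumption 1** The observations are i.i.d. from (1), and:

(i) $X$ has a density on $[0,1]^p$ lying between $1/c_0$ and $c_0$.

(ii) Each $f_j$ lies in the unit ball of $\mathcal B^t_{\infty,\infty}[0,1]$, $t>0$. That is, $|f_j|\le1$, and its differences of order $\lfloor t\rfloor+1$ and step $s$ are bounded by $s^t$. The resulting class of sums is $\mathcal F$.

(iii) $\varepsilon=SZ$, where $X$, $S\in[0,\infty)$ and $Z\sim N(0,1)$ are independent.

Constants $c,C$ depend only on $t,p,c_0$, and $n$ exceeds a number depending only on these. We write $\ell=\log n$ and denote the $N(0,s^2)$ density by $\varphi_s$.

The functions $A,B$ are nondecreasing, $A(h)/h$ is nonincreasing, and $B\le A\le1$. Hence, for $\lambda\ge1$,

$$V(h)\ge h^2,\qquad V(\lambda h)\le\lambda^3V(h),\qquad \lambda^{-1}J(u)\le J(\lambda u)\le\lambda^2J(u).\tag{4}$$

In particular $J$ is continuous and at most $1$, so the extrema in (3) are attained.

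Welsh's loss is $1-k_h$, with $k_h(y)=e^{-y^2/2h^2}$. Gaussian integration gives $\mathbb Ek_h(\varepsilon+z)=\mathbb E[\rho e^{-\rho^2z^2/2h^2}]\le A(h)$. Define the normalized excess loss

$$e_h(z)=\frac{2h^2}{B(h)}\,\mathbb E\{k_h(\varepsilon)-k_h(\varepsilon+z)\}.$$

Concavity of $1-e^{-x}$ yields

$$\tfrac12\min(z^2,h^2)\le2h^2(1-e^{-z^2/2h^2})\le e_h(z)\le z^2,\qquad e_h(z+z')\le2e_h(z)+2e_h(z').\tag{5}$$

A polynomial $P$ of bounded degree exceeds half its maximal modulus on a fixed proportion of a cube. So, on any cube and for $h\ge\ell u$,

$$\text{average of }e_h(P)\le Cu^2\quad\Longrightarrow\quad\|P\|_\infty\le C'u.\tag{6}$$

**Approximation and sample splitting.** At scale $u\le1$, divide $[0,1]$ into $K$ equal cells, where $K$ is the least power of two with $K\ge u^{-1/t}$. Let $\mathcal P_u$ be the polynomials of degree at most $\lfloor t\rfloor$ in the rescaled variable of a cell, with coefficients in $u\mathbb Z\cap[-\ell,\ell]$. Let $\mathcal U_u$ be the corresponding piecewise polynomials. By Whitney's theorem (DeVore and Lorentz 1993), each $f_j$ is uniformly within $Cu$ of $\mathcal U_u$.

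Put $\epsilon_d(u)=\ell^3u^{-d/t}/n$. We use only scales with $\epsilon_d(u)\le1$, so $|\mathcal P_u|\le n^C$. The sample is split into $O(\ell)$ equal batches, and each operation uses a new batch. "With high probability" means with probability at least $1-n^{-C}$ for an arbitrarily large fixed $C$. This allows union bounds over all operations.

Each operation involves a finite class $\mathcal G$ and $m$ observations from a design law $\mu$, possibly conditioned on a slab or a cube. By Chernoff's bound for the cell counts, every use below satisfies, with high probability,

$$(\log|\mathcal G|+\ell)/m\le\epsilon:=\epsilon_d(u).\tag{7}$$

Indeed, the left side is $O(\ell^2u^{-d/t}/n)$. We assume (7) in the next two lemmas and write $\mathbb P_m$ for the sample mean. To *fit* $\mathcal G$ means to maximize $\mathbb P_mk_h(Y-g(X))$ over $g\in\mathcal G$.

**Lemma 1** *For $0<\gamma\le1$, with high probability the fit $\hat g$ satisfies*

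$$\int e_h(f-\hat g)\,d\mu\le(1+\gamma)\min_{g\in\mathcal G}\int e_h(f-g)\,d\mu+C\gamma^{-1}V(h)\epsilon.$$

*Proof* Since $k_h^2\le k_h$ and $(k_h')^2\le h^{-2}k_h$,

$$\mathbb E\{k_h(\varepsilon)-k_h(\varepsilon+z)\}^2\le2A\min(1,z^2/h^2).$$

By (5), $U_g=k_h(\varepsilon)-k_h(Y-g(X))$ therefore satisfies $\mathbb EU_g^2\le C(A/B)\mathbb EU_g$. Also $|U_g|\le1\le A/B$. Bernstein's inequality gives, for all $g$,

$$|\mathbb P_mU_g-\mathbb EU_g|\le(\gamma/3)\mathbb EU_g+C\gamma^{-1}(A/B)\epsilon.$$

Compare $\hat g$ with any $g$ and multiply by $2h^2/B$. □

**Choice of the tuning constant.** Let $b_h(y)=(1-y^2/h^2)k_h(y)$ and

$$\hat A=\max_{g\in\mathcal G}\mathbb P_mk_h(Y-g(X)),\quad \hat B=\max_{g\in\mathcal G}\mathbb P_mb_h(Y-g(X)),\quad \hat V(h)=\frac{h^2(\hat A+\epsilon)}{\hat B_+^2}.$$

The *test at $(u,d)$* accepts if some dyadic $h\in[\ell u,nu]$ has $\hat V(h)\epsilon\le u^2$. It then returns such an $h$.

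**Lemma 2** *Suppose that $\mathcal G$ contains a function within $\ell u/2$ of $f$ on the support of $\mu$. With high probability, any returned $h$ has $V(h)\epsilon\le Cu^2$, and the test accepts if $n\ge C\ell^6N_d(u)$.*

*Proof* We have

$$\mathbb Eb_h(\varepsilon+z)=\mathbb E[\rho^3(1-\rho^2z^2/h^2)e^{-\rho^2z^2/2h^2}]\le B.$$

For $|z|\le h/2$ this is at least $B/2$, and $\mathbb Ek_h(\varepsilon+z)\ge A/2$. Since $b_h^2\le Ck_h$, Bernstein's inequality bounds all sampling errors by $\zeta=C\sqrt{\epsilon(A+\epsilon)}$. Thus $\hat A+\epsilon\asymp A+\epsilon$ and $B/2-\zeta\le\hat B\le B+\zeta$.

If $V\epsilon\le u^2\le h^2/\ell^2$, then $B^2\ge\ell^2A\epsilon$ and $A\ge B\ge\ell^2\epsilon$. If $\hat V\epsilon\le u^2$, then $\hat B\ge c\ell\zeta$. In both cases $\zeta=o(B)$ and $\epsilon\le A$, so $\hat V\asymp V$. This proves the first claim.

By (4), some dyadic $h\ge\ell u$ has $V(h)\le C\ell^3u^2/J(u)$. Under the stated condition, $V(h)\epsilon$ is then a small multiple of $u^2$. Moreover $h\le nu$, because $h^2\le V(h)$. □

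**A backfitting sweep.** Let $g$ be additive and piecewise polynomial of degree at most $\lfloor t\rfloor$ at scale $u$, with $\|g\|_\infty\le\ell^{3/2}$. For each $j$ and each cell $I$, fit $\{g+P(x^j):P\in\mathcal P_u\}$ to the observations with $X^j\in I$, now allowing coefficients up to $\ell^2$. Join the fitted polynomials into a function $\hat P_j$. The sweep returns $g+\sum_j\hat P_j$.

**Lemma 3** *If $h\ge\ell u$, $V(h)\epsilon_1(u)\le Cu^2$ and $\int e_h(f-g)\,dx\le Cu^2$, then with high probability the sweep is uniformly within $C'u$ of $f$.*

*Proof* Write $f-g=\Delta=\sum_j\Delta_j$ and $\Delta_{-j}=\Delta-\Delta_j$. By Fubini's theorem, some value $c_j$ of $\Delta_j$ satisfies $\int e_h(c_j+\Delta_{-j})\,dx\le Cu^2$.

On $I$, choose a candidate $P_0$ within $Cu$ of $\Delta_j-c_j$. By (5) and the density bounds, its excess loss on the slab is at most $Cu^2$. By Lemma 1 the same holds for $\hat P_j$. Using (5) again, the average of $e_h(\hat P_j-P_0)$ is at most $Cu^2$. Hence (6) gives $\|\hat P_j-\Delta_j+c_j\|_\infty\le Cu$.

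Finally, $\sum_jc_j=\sum_j(c_j+\Delta_{-j})-(p-1)\Delta$. Thus $e_h(\sum_jc_j)\le Cu^2$, and $|\sum_jc_j|\le Cu$. □

## 3 Main statistical results

The global estimator is defined as follows. At each dyadic scale $u$, run the test at $(u,1)$ on the class of sums of $p$ functions from $\mathcal U_u$. At the smallest accepted scale, fit this class and perform one sweep. Return the result $\hat f$ and the radius $\hat u=C'u$. If no scale is accepted, return $(0,p)$.

**Theorem 1** *Under Assumption 1, with probability at least $1-n^{-t-1}$, we have $\|\hat f-f\|_\infty\le\hat u$, and $\hat u\le C\delta$ for every $\delta\in(0,1]$ with $n\ge\ell^7n_{\rm stat}(\delta)$.*

*Proof* The first claim follows from Lemmas 1–3. For the second, let $u_0\le\delta$ attain the minimum in (3). By (4) and Lemma 2, the dyadic scale in $(u_0/2,u_0]$ is accepted. □

Such a $\delta$ is at least $n^{-t}$, so truncating $\hat f$ at $\pm p$ also gives expected error at most $C\delta$.

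**Remark 1** Centre all components with respect to Lebesgue measure, and select $j$ when $\|\hat f_j\|_\infty>2\hat u$. On the event of Theorem 1, this selects no null component and every component with $\|f_j\|_\infty>4\hat u$.

**Theorem 2** *Let $X$ be uniform, let the error law in Assumption 1 be known, and let $\delta\in(0,1]$. If $n\ell^8\le n_{\rm stat}(\delta)$, then*

$$\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_1\ge c\delta.$$

We first prepare two tools, which also serve in Sect. 4. Fix $u\le1$, $d\in\{1,p\}$ and $\Lambda\ge1$ such that

$$n\Lambda\le N_1(u),\qquad n\Lambda\le N_d(h)\quad\text{for all }h\le u.\tag{8}$$

Put $L=\log(n\Lambda)$, $\lambda_d(h)=h^{-d/t}/(n\Lambda)$, and

$$w(h)=\mathbb P(S\le h),\qquad b=\mathbb E[S^{-1};S>4u],\qquad q(y)=\mathbb E[\varphi_S(y);S>u].$$

**Lemma 4** *Under (8), for $h\le u$ and $|z|,|z'|\le u$:*

(a) $w(u)^2\le C\lambda_1(u)\{bu+\lambda_1(u)\}$ *and* $w(h)^2\le C\lambda_d(h)\{bh+\lambda_d(h)\}$;

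(b) $\int\{\sqrt{q(y-z)}-\sqrt{q(y-z')}\}^2dy\le H^2:=CL^7\lambda_1(u)$;

(c) $q(y-z)\ge cb\,e^{-y^2/16u^2}$.

*Proof* (a) By (8), $B(u)^2\le\lambda_1(u)A(u)$ and $B(h)^2\le\lambda_d(h)A(h)$. Since $A(u)\le17B(u)+bu$, we get $A(u)\le C\{bu+\lambda_1(u)\}$.

The function $a(h)=A(h)/h$ has derivative $-B(h)/h^2$. Hence $-(\sqrt a)'\le\frac12\sqrt{\lambda_d(h)}\,h^{-3/2}$. Integration gives

$$\sqrt{a(h)}\le\sqrt{a(u)}+\sqrt{\lambda_d(h)/h},$$

so $A(h)\le C\{bh+\lambda_d(h)\}$. Now use $w\le2^{3/2}B$.

(b) The left side is at most $u^2\int(q')^2/q$. For fixed $y$, put $h=\max(u,|y|/L)$. Split the expectations defining $q(y)$ and $|q'(y)|$ into the parts $S>h$ and $u<S\le h$. Call these $q_1,q_2$ and $\dot q_1,\dot q_2$. Then $(q')^2/q\le\dot q_1^2/q_1+\dot q_2^2/q_2$.

By Cauchy–Schwarz, the second term integrates to at most $u^{-2}\mathbb E[Z^2;|Z|\ge L]\le Cu^{-2}e^{-L}$. For the first term, evaluate $A$ and $B$ at $Lh\ge|y|$. We have

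$$\dot q_1\le\frac{CLB}{h^2},\qquad \frac{\dot q_1^2}{q_1}\le y^2\,\mathbb E[S^{-5};S>h]\le\frac{CL^2B}{h^3},\qquad A\le2B+CLh\,q_1.$$

Multiply the last inequality by $\dot q_1^2/q_1$ and use the first two. This gives

$$\frac{\dot q_1^2}{q_1}\le\frac{CL^3B^2}{h^3A}\le\frac{CL^3}{h^3}\min\Big\{1,\frac{L^2h^2J(u)}{u^2}\Big\}.$$

Integrate over $y$, splitting at $h=ue^L$. Altogether $u^2\int(q')^2/q\le CL^7\{J(u)+e^{-L}\}$, and both terms in braces are at most $\lambda_1(u)$.

(c) Keep only the part $S>4u$ of $q$. □

The second tool is a random multiscale series. Take a smooth $\psi$ with $0\le\psi\le1$, supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. With $K$ as in Sect. 2 and independent $\xi_{lk}$ uniform on $[-1,1]$, put

$$W(x)=c_1\sum_{l\ge0}(2^lK)^{-t}\sum_{k\in\mathbb Z}\xi_{lk}\,\psi(2^lKx-k).\tag{9}$$

A difference of order $\lfloor t\rfloor+1$ and step $s$ of level $l$ is at most $Cc_1(2^lK)^{-t}\min\{1,(2^lKs)^{\lfloor t\rfloor+1}\}$. Summing over $l$ shows that, for small $c_1$, $W$ lies in the unit Besov ball and $|W|\le u/p$.

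For any $x$ and $0<r\le1/K$, some term of (9) is supported within distance $r$ of $x$ and enters $W(x)$ with weight at least $cr^t$. Given all other coefficients, therefore,

$$W(x)+sZ\ \text{ has a density bounded by }\ C/\max(s,r^t).\tag{10}$$

In particular, (10) holds given the values of $W$ at points whose distance from $x$ is at least $r$.

*Proof of Theorem 2* Condition (8) holds with $u=\delta$, $d=1$ and $\Lambda=\ell^8$. Let $f$ depend on $x^1$ only. On each cell $I$, independently, put $f=W_I+\theta_I\beta_I$. Here $W_I$ keeps the terms of (9) supported in $I$, and $\theta_I$ is uniform on $\{0,1\}$. The bump $\beta_I$ is a rescaled copy of $\psi$, supported in $I$, with height of order $u$ and at least four times the uniform bound on $W$. For small $c_1$, we have $f\in\mathcal F$ and $|f|\le u$. Bound (10) remains valid if the endpoints of $I$ are counted among the conditioning points.

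Condition on the cell counts, which makes the cells independent. A given cell has $m\le10n/K$ observations with probability at least $0.9$. We show that the laws of these observations under $\theta_I=0$ and $\theta_I=1$ are then within $o(1)$ in total variation. This suffices. Indeed, decide $\theta_I$ by comparing the mean of $\hat f$ over the middle half of the slab with half the height of $\beta_I$. Each wrong decision costs $cu/K$ in $L^1$.

*Step 1: large errors.* Replace $f(X_i)+\varepsilon_i$ by $\varepsilon_i$ whenever $S_i>u$. By Lemma 4(b), this changes the law by at most $C\sqrt{mH^2}\le C\sqrt{L^7/\Lambda}=o(1)$.

If $bu\le\lambda_1(u)$, Lemma 4(a) gives $mw(u)\le C/\Lambda$. Then no observation depends on $f$, with probability $1-o(1)$, and we are done. Assume from now on that $bu>\lambda_1(u)$.

Let $\mathbb Q$ be the law under which all responses are independent of the design, with density $q/(1-w(u))$. We compare both hypotheses with $\mathbb Q$. We may replace $S$ by $\max(S,\eta)$ and let $\eta\downarrow0$ at the end. The bounds below are uniform in small $\eta$, and total variation is lower semicontinuous under weak convergence.

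*Step 2: the second moment.* Let $E$ be an event depending on the positions and scales of the observations with $S_i\le u$. Let $R$ be the $\mathbb Q$-density of the law of the data restricted to $E$, so that $\mathbb E_{\mathbb Q}R=\mathbb P(E)$.

To compute $\mathbb E_{\mathbb Q}R^2$, take independent copies $(f,S_i)$ and $(f',S_i')$ on the same design. An index contributes the factor $1$ unless both scales are at most $u$. In that case, the product formula for normal densities and Lemma 4(c) bound its factor by $Cb^{-1}\varphi_{s_i}(f(x_i)-f'(x_i))$, where $s_i^2=S_i^2+S_i'^2$. Summing over the possible sets of such indices gives

$$\mathbb E_{\mathbb Q}R^2\le1+\sum_{k\ge1}\frac{(Cn/b)^k}{k!}\int_{I^k}\mathbb E\Big[1_E\prod_{i\le k}1\{S_i,S_i'\le u\}\,\varphi_{s_i}(f(x_i)-f'(x_i))\Big]dx.\tag{11}$$

We expose the values $f(x_i)$ one at a time. By (10), the $i$th density then contributes at most $C/\max(s_i,r_i^t)$, where $r_i$ is the distance from $x_i$ to the earlier points and the endpoints.

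Suppose $t<1$, and take $E$ to be the whole space. Each point contributes, after integration, at most

$$C(n/b)w(u)^2(k+1)K^{t-1}\le C(k+1)/\Lambda.$$

So (11) is $1+o(1)$.

*Step 3: truncation for $t\ge1$.* Define $v<u$ by $bv=\lambda_1(v)$, and put $r=v^{1/t}$. Since $b\le1/(4u)$, we have $\log(u/v)\le L$. Lemma 4(a) gives

$$nw(v)\le\frac{C}{r\Lambda},\qquad \frac nb\,w(h)^2\le\frac C\Lambda\,h^{1-1/t}\quad(v\le h\le u).\tag{12}$$

Any $k$ points cut $I$ into $k+1$ gaps. Discard a largest gap and call the others $r_1,\dots,r_k$. Let $E$ require that every nonempty set of observations with $S_i\le v$ satisfies

$$\min_ir_i\ge1/(Kn^3),\qquad \prod_i(r_i/r)\ge1.$$

The first requirement fails with probability $O(1/n)$. Where the second fails, $r^{-k}\le\prod r_i^{-1}$. The expected number of sets violating only the second is therefore at most

$$\sum_{k\ge1}(k+1)\Big(\frac C\Lambda\int_{1/(Kn^3)}^{1/K}\frac{ds}s\Big)^k=o(1).$$

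Thus $\mathbb P(E)=1-o(1)$.

In (11), suppose that $k_1$ indices have $\max(S_i,S_i')\le v$ and that $k_2=k-k_1$ do not. Choosing them turns $1/k!$ into $1/(k_1!k_2!)$. Expose the first group first, moving from each endpoint towards its largest gap. The distances in (10) are then the gaps $r_i$. The factor $1/k_1!$ accounts for ordering these points. By (12) and the definition of $E$, their total contribution is at most

$$(k_1+1)\Big(\frac C\Lambda\Big)^{k_1}\int_E\prod_i\Big(\frac r{r_i}\Big)^{t-1}\frac{dr_i}{r_i}\le(k_1+1)\Big(\frac{CL}\Lambda\Big)^{k_1}.$$

For each remaining index, split $\max(S_i,S_i')$ into dyadic ranges $(h/2,h]$ with $v<h\le u$. By (12), its contribution is at most

$$\frac{C(k+1)}\Lambda\sum_hh^{1-1/t}\int_0^{1/K}\frac{ds}{\max(h,s^t)}\le\frac{C(k+1)L^2}\Lambda.$$

Since $(k+1)^{k_2}/k_2!\le e^{k+1}$, (11) is again $1+o(1)$.

In both cases $\mathbb E_{\mathbb Q}(R-1)^2=o(1)$ and $\mathbb P(E^c)=o(1)$. Each hypothesis is thus within $o(1)$ of $\mathbb Q$. □

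## 4 Algorithms and their limits

The following algorithm replaces the global fit. Its constants $C_1,\eta,T$ are fixed in the proof below.

**Step 1 (local search).** At each dyadic scale $v$, partition $[0,1]^p$ into products of cells. Run the test at $(v,p)$ in one cube, using sums of $p$ polynomials from $\mathcal P_v$. If no scale is accepted, return $(0,p)$. Otherwise take the smallest accepted $v$ and fit this class in every cube. Project the result onto the additive functions in $L^2(dx)$, call it $g$, and set $u=C_1v$.

**Step 2 (refinement).** Put $v=\eta u$ and run the test at $(v,1)$ with $\mathcal G=\{g\}$. If $\epsilon_1(v)>1$ or the test rejects, return $(\hat f,\hat u)=(g,u)$. Otherwise, for $k=0,\dots,T-1$, replace $g$ by the fit of

$$\{g+P(x^j):\ j\le p,\ P\in\mathcal U_v,\ \|P\|_\infty\le2^ku\}.$$

Perform one sweep at scale $v$, halve $u$, and repeat Step 2.

**Theorem 3** *Under Assumption 1, this algorithm uses $n^{C}$ arithmetic operations and evaluations of the exponential. It satisfies Theorem 1 with $n_{\rm comp}$ in place of $n_{\rm stat}$.*

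*Proof* For fixed $j$, each fit separates over cells, with $n^C$ candidates per cell. There are $O(\ell)$ rounds. This gives the running time.

We claim that $\|f-g\|_\infty\le u$ at the start of every round. After Step 1 this follows from Lemmas 1 and 2 and (6), for a large $C_1$. Here we use that the projection fixes $f$ and has norm at most $2p-1$ on $L^\infty$.

Consider an accepted round, with $\eta\le1/C_1$. Let $\|\cdot\|$ be the $L^2$ norm of the design. Write $\Delta=f-g=\sum_j\Delta_j$, with all $\Delta_j$ having the same Lebesgue mean. Then $\|\Delta_j\|_\infty\le2\|\Delta\|_\infty$ and $\|\Delta_j\|\le2c_0\|\Delta\|$. Some $j$ has $\langle\Delta,\Delta_j\rangle\ge\|\Delta\|^2/p$. For $\theta=1/(4c_0^2p)$ it follows that

$$\|\Delta-\theta\Delta_j\|^2\le(1-\theta/p)\|\Delta\|^2.$$

Before update $k$ we have $\|\Delta\|_\infty\le2^ku$. For small $\eta$, some permitted increment is therefore within $Cv$ of $\theta\Delta_j$.

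All candidates are within $2^Tu=o(h)$ of $f$, so (5) gives $e_h(z)=(1-o(1))z^2$ on their range. Lemma 1 with a small fixed $\gamma$ now yields

$$\|\Delta_{\rm new}\|^2\le\Big(1-\frac\theta{2p}\Big)\|\Delta\|^2+Cv^2,$$

where $C$ does not depend on $\eta$. For large $T=T(\eta)$ we obtain $\|\Delta\|^2\le Cv^2$. Lemma 3 then gives uniform error at most $C'\eta u$. Choosing $\eta\le1/(2C')$ proves the claim.

Now let $n\ge\ell^7n_{\rm comp}(\delta)$. Let $v_0\le1$ be the smallest scale with $N_p(v_0)\le n_{\rm comp}(\delta)$. It exists, as one sees by taking $u=1$ in (3). By (3) and $N_1\le N_p$,

$$N_1(u)\le n_{\rm comp}(\delta)\qquad\text{for }\min(\delta,v_0)\le u\le v_0.$$

By (4) and Lemma 2, Step 1 accepts a scale at most $v_0$. For the same reason, Step 2 accepts as long as $\delta<u\le C_1v_0$. Hence $\hat u\le\delta$. □

We prove optimality in the statistical-query model of Feldman et al. (2017). An algorithm adaptively submits measurable functions $Q(x,y)\in[0,1]$. For a query with mean $\pi$, the oracle $\mathrm{VSTAT}(n)$ may return any number within $\max\{1/n,\sqrt{\pi(1-\pi)/n}\}$ of $\pi$. Computation between queries is unrestricted.

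**Theorem 4** *Let $X$ be uniform, let the error law in Assumption 1 be known, and let $\delta\in(0,1]$. Suppose that $D\ge2$ is even and*

$$n(D\ell)^{2p+18}\le n_{\rm comp}(\delta).$$

*For every randomized algorithm making at most $e^D/8$ queries, there are $f\in\mathcal F$ and a valid $\mathrm{VSTAT}(n)$ oracle such that $\|\hat f-f\|_1\ge c\delta$ with probability at least $3/4$.*

Taking $D$ of order $\ell^2$ excludes all algorithms with polynomially many queries, at a logarithmic cost in $n$.

For the proof, let $u\ge\delta$ attain the maximum in (3). Then (8) holds with $d=p$ and $\Lambda=(D\ell)^{2p+18}$, and $L\le2D\ell$. Let the components of $f$ be independent copies of (9). Call $x$ and $x'$ *neighbours* if $|x^j-x'^j|\le2/K$ for some $j$. The value $f(x)$ is independent of the values at all non-neighbours. The neighbours of fewer than $D$ points form a set of volume at most $CD/K$.

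**Lemma 5** *Let $G(x)$ be a bounded function of $(x,f(x))$ with mean zero for each $x$, and let $\int\mathbb E|G(x)|\,dx\le a$. Suppose that, given $f$ at any list of fewer than $D$ points, the conditional mean of $|G(x)|$ has a nonrandom bound whose integral over the neighbours of the list is at most $\tau$. Then*

$$\Big(\mathbb E\Big|\int G\Big|^D\Big)^{1/D}\le2D(\sqrt{a\tau}+\tau).$$

*Proof* The moment equals $\int\mathbb E\prod_{i\le D}G(x_i)\,dx$. The integrand vanishes unless every point has a neighbour. Such a configuration can be ordered so that only the first point of each connected component lacks an earlier neighbour. There are $k\le D/2$ such first points.

Fix the permutation and the positions of the first points. Condition successively, and integrate from the last point backwards. The result is at most $a^k\tau^{D-k}\le(\sqrt{a\tau}+\tau)^D$. There are at most $D!\,2^D$ choices. □

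*Proof of Theorem 4* Fix a query $Q$. Let $\pi_f$ be its mean under $f$, and let $\bar\pi$ be the prior mean of $\pi_f$. Replacing $Q$ by $1-Q$ if needed, assume $\bar\pi\le1/2$. Put $\pi_*=\bar\pi+1/n$ and $\nu=\sqrt{\pi_*/(n\Lambda)}$. We prove

$$(\mathbb E|\pi_f-\bar\pi|^D)^{1/D}\le CD^{p+1}L^7\nu,\tag{13}$$

treating the parts $S>u$ and $S\le u$ separately.

*Step 1: large errors.* Let $F(x)=\int Q(x,y)q(y-f(x))\,dy$, with prior mean $\bar F(x)$. Then $\int\bar F\le\bar\pi$. By Lemma 4(b), $|\sqrt F-\sqrt{\bar F}|\le H$. Recall that $H^2/K\le CL^7/(n\Lambda)$.

On $\{\bar F\le H^2\}$ we have $F\le4H^2$. Lemma 5 applies to $F-\bar F$ on this set, with $a=2\bar\pi$ and $\tau=CDH^2/K$.

The remainder splits into $O(L)$ sets $\{s<\bar F\le2s\}$ with $s\ge H^2$. Such a set has volume at most $\bar\pi/s$, and on it $|F-\bar F|\le CH\sqrt s$. We may therefore take

$$a=CH\bar\pi/\sqrt s,\qquad \tau=CH\sqrt s\,\min(\bar\pi/s,D/K).$$

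Both $a\tau$ and $\tau^2$ are at most $CDH^2\bar\pi/K$. Altogether, the large errors contribute at most $CD^2L^7\nu$.

*Step 2: small errors.* Put $\omega(x)=\int Q(x,y)e^{-y^2/8u^2}dy$. Lemma 4(c) gives $b\int\omega\le C\bar\pi$. For a list $x_1,\dots,x_k$ with $k<D$, define

$$r(x)=\min\Big\{1/K,\ \max_j\min_i|x^j-x_i^j|\Big\}.$$

For $r\le1/K$, the set $\{r(x)<r\}$ has volume at most $(2Dr)^p$. This is where all $p$ coordinates enter: $f(x)$ retains fresh randomness unless every coordinate of $x$ is close to the list.

Given $f$ on the list and $S=s\le u$, the density of $f(x)+sZ$ is at most $Ce^{-y^2/8u^2}/\max(s,r(x)^t)$. For $|y|\le2u$ this is (10). For $|y|>2u$ it follows from $|f|\le u$ and $\varphi_s(y/2)\le\varphi_u(y/2)$. The conditional mean of the query at $x$ is thus at most

$$\min\{1,\ C\omega(x)/\max(s,r(x)^t)\}.\tag{14}$$

The unconditional mean obeys (14) with $r(x)=1/K$.

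Apply Lemma 5 to the centred version of $\mathbb E_\varepsilon[Q(x,f(x)+\varepsilon);S\le u]$, bounding its conditional absolute mean by twice the integral of (14) over $S\le u$. We obtain

$$a\le C\bar\pi\min\{1,w(u)/(bu)\},\qquad \tau\le CDw(u)/K.\tag{15}$$

By Lemma 4(a), $a\tau\le CD\nu^2$. It remains to show that $\tau\le CD^p\nu$.

If $bu\le\lambda_1(u)$, Lemma 4(a) and (15) give $\tau\le CD/(n\Lambda)\le CD\nu$. Otherwise $w(u)^2\le CbuK/(n\Lambda)$. Define $v$ by $bv^{1+p/t}=\pi_*$, so that $\int\omega\le Cv^{1+p/t}$.

Suppose first that $v\ge K^{-t}$. Splitting the integral of (14) according to whether $r(x)<1/K$ gives

$$\tau\le Cw(u)\{(2D/K)^p+v^{1+p/t}K^t\}\le CD^pw(u)\pi_*/(bu).$$

Multiplying by the second bound in (15) gives $\tau^2\le CD^{p+1}\nu^2$.

Suppose next that $v<K^{-t}$. For $v\le h\le u$ we have $bh^{1+p/t}\ge1/n$. Lemma 4(a) therefore gives $w(h)^2\le Cbh^{1-p/t}/(n\Lambda)$. For $S\le v$, split the integral of (14) at $r(x)=v^{1/t}$. This contributes at most $CD^pw(v)v^{p/t}$. Each dyadic range $h/2<S\le h$ above $v$ contributes at most $Cw(h)v^{1+p/t}/h$. Summing,

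$$\tau\le CD^p\,v^{1+p/t}\sqrt{\frac b{n\Lambda}}\ \sum_{h\ge v}h^{-(1+p/t)/2}\le CD^p\nu,$$

where the geometric sum runs over $v$ and the dyadic endpoints. This proves (13).

*Step 3: the oracle.* By (13), the choice of $\Lambda$ and Markov's inequality,

$$|\pi_f-\bar\pi|\le\tfrac1{10}\sqrt{\pi_*/n}$$

outside prior probability $e^{-D}$. On this event $\bar\pi$ is a valid answer. If $\bar\pi\le1/n$, the difference is below $1/n$. Otherwise it is below $0.15\sqrt{\bar\pi/n}$, while $\pi_f(1-\pi_f)\ge\bar\pi/3$.

Let the oracle return $\bar\pi$ whenever this is valid. Except with probability $1/8$, the output equals that of a run in which every answer is $\bar\pi$. The output $\tilde f$ of that run is independent of $f$.

By (10), $\mathbb P(|f(x)-\tilde f(x)|\le2cu)\le Cc$ for every $x$. For small $c$, Markov's inequality shows that $|f-\tilde f|>2cu$ on half of the cube with probability at least $7/8$. Hence $\|\hat f-f\|_1\ge cu\ge c\delta$ with probability at least $3/4$ under the prior, and so also for some fixed $f$. □

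## 5 Examples

**Corollary 1** *If $p=1$ or $t\le1$, then $n_{\rm comp}=n_{\rm stat}$ for every error law in Assumption 1. If $t\le p$, then $n_{\rm comp}(\delta)=\max_{\delta\le u\le1}N_1(u)$.*

*Proof* By (4), $uJ(u)$ is nondecreasing, so $N_d$ is nonincreasing when $d\ge t$. Insert this in (3). The case $p=1$ is immediate. □

The next example is the contaminated normal family, which Amato et al. (2022) use in their simulations.

**Corollary 2** *Let $t>1$ and $\varepsilon\sim\alpha N(0,\sigma^2)+(1-\alpha)N(0,1)$, with $0\le\sigma\le\alpha\le1/2$ and $\alpha>0$. Put $p_*=\min\{p,(t+2)/3\}$. For $\sigma\le\delta\le1$, $\delta>0$,*

$$n_{\rm comp}(\delta)\asymp\min\Big\{\delta^{-2-1/t},\ \max\big(\alpha^{-1-p_*/t},\ \alpha^{-1}\delta^{-1/t}\big)\Big\}.$$

*The same formula with $1$ in place of $p_*$ gives $n_{\rm stat}(\delta)$.*

*Proof* On $[\sigma,1]$ we have $A(h)\asymp\alpha+h$ and $B(h)\asymp\alpha+h^3$. Hence $J(u)\asymp u^2+\alpha^2/(\alpha+u)$ there, and $J\le C\alpha$ below $\sigma$. Thus $N_d(u)$ has order

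- $u^{-2-d/t}$ on $[\alpha^{2/3},1]$,
- $\alpha^{-2}u^{1-d/t}$ on $[\alpha,\alpha^{2/3}]$,
- $\alpha^{-1}u^{-d/t}$ on $[\sigma,\alpha]$,

and at least the last order below $\sigma$. In particular $N_1(\alpha^{2/3})\asymp\alpha^{-1-(t+2)/(3t)}$ and $N_p(\alpha)\asymp\alpha^{-1-p/t}$. Substitution in (3) gives the result. □

For $\sigma=0$ and $\alpha=n^{-a}$, $0<a<1$, Theorems 1–4 give the following rates under the uniform design, up to logarithms.

| Range of $a$ | Minimax rate | Rate of Theorem 3, optimal for polynomially many statistical queries |
|---|---|---|
| $a<t/(t+p_*)$ | $(n\alpha)^{-t}$ | $(n\alpha)^{-t}$ |
| $t/(t+p_*)<a<t/(t+1)$ | $(n\alpha)^{-t}$ | $n^{-t/(2t+1)}$ |
| $a>t/(t+1)$ | $n^{-t/(2t+1)}$ | $n^{-t/(2t+1)}$ |

The middle range is nonempty whenever $p\ge2$ and $t>1$. In it, a global redescending fit achieves the interpolation rate of the exact observations. Efficient statistical-query algorithms gain no power of $n$ from those observations. When $t\ge3p-2$, we have $p_*=p$.

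The last example leaves the scales of the outliers unrestricted.

**Corollary 3** *Under Assumption 1, if $\mathbb P(S\le\sigma)\ge\alpha$, the algorithm of Sect. 4 has, with probability at least $1-n^{-t-1}$, uniform error at most*

$$C\big\{\sigma+\big(\ell^7/(n\alpha^{4/3})\big)^{t}\big\}.$$

*For $\sigma=0$, $\alpha\le1/2$ and $n\alpha^{4/3}\ge1$, this is optimal over these laws up to logarithms. The optimality is among all estimators if $t\le1$, and among algorithms with polynomially many statistical queries if $t\le p$.*

*Proof* Put $I=J(u)/u^2$ and $a(h)=A(h)/h\le1/h$. For $h\ge u$, as in Lemma 4, $-(\sqrt a)'\le\frac12\sqrt{I/h}$. Integrating from $u$ to $I^{-1/2}$ gives $A(u)^2\le16J(u)$. Together with $J\ge B^2/A$, this yields $J^3\ge B^4/16$. So $J(u)\ge c\alpha^{4/3}$ for $u\ge\sigma$, and Theorem 3 applies.

For the lower bounds, give the outliers standard deviation $\delta\alpha^{-2/3}$. Rescaling the calculation in Corollary 2 gives $J(\delta)\asymp\alpha^{4/3}$. Apply Corollary 1 and Theorems 2 and 4. □

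## 6 Conclusions

For normal scale-mixture errors, the variance curve of Welsh's loss determines two sample sizes for additive regression, up to logarithms. One is minimax, and a global redescending fit attains it. The other is necessary for efficient statistical-query algorithms, and local search followed by backfitting attains it in polynomial time. In both cases the tuning constant can be chosen from the data.

The results have definite limits. The number of covariates is fixed, and the components share a known homogeneous smoothness. Thus the growing dimension and the inhomogeneous Besov classes of Amato et al. (2022) are not covered. Theorem 4 is unconditional within the statistical-query model, but it does not exclude every polynomial-time algorithm. A reduction from a standard average-case hardness assumption remains open.

## References

Amato, U., Antoniadis, A., De Feis, I., Gijbels, I.: Wavelet-based robust estimation and variable selection in nonparametric additive models. Stat. Comput. **32**, 11 (2022)

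Arias-Castro, E., Donoho, D.L., Huo, X.: Adaptive multiscale detection of filamentary structures in a background of uniform random points. Ann. Stat. **34**, 326–349 (2006)

Berman, S.M.: Local nondeterminism and local times of Gaussian processes. Indiana Univ. Math. J. **23**, 69–94 (1973)

Blake, A., Zisserman, A.: Visual Reconstruction. MIT Press (1987)

Boente, G., Martinez, A., Salibián-Barrera, M.: Robust estimators for additive models using backfitting. J. Nonparametr. Stat. **29**, 744–767 (2017)

Compton, S., Schramm, T.: Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402 (2026)

Compton, S., Valiant, G.: Near-optimal mean estimation with unknown, heteroskedastic variances. In: STOC (2024)

Compton, S., Valiant, G.: Attainability of two-point testing rates for finite-sample location estimation. In: COLT (2025)

DeVore, R.A., Lorentz, G.G.: Constructive Approximation. Springer (1993)

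Diakonikolas, I., Gao, C., Kane, D.M., Lafferty, J., Pensia, A.: Information-computation tradeoffs for noiseless linear regression with oblivious contamination. arXiv:2510.10665 (2025)

d'Orsi, T., Novikov, G., Steurer, D.: Consistent regression when oblivious outliers overwhelm. In: ICML (2021)

Du, S.S., Wang, Y., Balakrishnan, S., Ravikumar, P., Singh, A.: Robust nonparametric regression under Huber's ε-contamination model. arXiv:1805.10406 (2018)

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y.: Statistical algorithms and a lower bound for detecting planted cliques. J. ACM **64**(2) (2017)

Gupta, S., Lee, J.C.H., Price, E., Valiant, P.: Finite-sample maximum likelihood estimation of location. In: NeurIPS (2022)

Jirak, M., Meister, A., Reiß, M.: Adaptive function estimation in nonparametric regression with one-sided errors. Ann. Stat. **42**, 1970–2002 (2014)

Liang, Y., Yuan, H.: Learning entangled single-sample Gaussians in the subset-of-signals model. In: COLT (2020)

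Stone, C.J.: Additive regression and other nonparametric models. Ann. Stat. **13**, 689–705 (1985)

Wang, X., Jiang, Y., Huang, M., Zhang, H.: Robust variable selection with exponential squared loss. J. Am. Stat. Assoc. **108**, 632–643 (2013)

Yao, W., Lindsay, B.G., Li, R.: Local modal regression. J. Nonparametr. Stat. **24**, 647–663 (2012)
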